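\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{tgtermes}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Convergence Rates of Alternating Minimization Methods for Deep Neural Networks without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
The Kurdyka-\L ojasiewicz (KL) analysis of alternating minimization (AM) methods requires the iterates to stay near a point, or at least to have an accumulation point. This often fails in the training of deep neural networks (DNNs), where the weights may tend to infinity. In this paper, we remove the requirement from the non-monotone $j$-step framework of Xu, Bao, and Xing for every lower semicontinuous objective function definable in an o-minimal structure. We show that each unbounded descent sequence follows one of finitely many one-dimensional gradient flows, which gives the exact growth order of the iterates and the sharp convergence rate of the function values. For semialgebraic functions this rate is exactly $k^{-1/(2\theta-1)}$ with $\theta>1$, outside the range of KL exponents. Moreover, we prove that a block coordinate descent method for the penalty models of DNNs has a polynomial rate from every initial point, with no regularization needed, for the usual activation functions and losses including ReLU, sigmoid, and cross-entropy.
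\end{abstract}

\noindent Non-monotone $j$-step sufficient decrease; Unbounded iterates; O-minimal structure; Convergence rate

\section{Introduction}
\label{sec:1}
Alternating minimization (AM)-type methods train deep neural networks (DNNs) by treating the output of every layer as a variable and updating one block of variables at a time. They include the block coordinate descent (BCD) algorithms of Carreira-Perpi\~n\'an and Wang \cite{Carreira2014} and Zeng et al. \cite{Zeng2019}, the ADMM algorithms of Taylor et al. \cite{Taylor2016} and Zeng et al. \cite{Zeng2021}, and the algorithm mDLAM of Wang et al. \cite{Wang2022}.

Let $f$ be the objective function, let $\{X_k\}$ be the iterates, and write $s(X)=\dist(\mathbf 0,\partial f(X))$. Xu et al. \cite{Xu2022} treated such methods together by means of the following condition.
\begin{itemize}
\item[]\textbf{A1.} There are $j\in\mathbb N_+$ and $c_1>0$ with $c_1s(X_{k+j})^2\le f(X_k)-f(X_{k+j})$ for all $k\ge k_0$.
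\end{itemize}
Their main theorem assumes that $f(X_k)\to f(\widehat X)$ and that all late iterates lie in a neighborhood of $\widehat X$ on which the Kurdyka-\L ojasiewicz (KL) inequality holds with exponent $\theta\in[0,1)$. The values then converge finitely if $\theta=0$, R-linearly if $\theta\le\frac12$, and at the rate $\mathcal O(k^{-1/(2\theta-1)})$ if $\theta>\frac12$. This extends the monotone theory of \cite{Attouch2009,Attouch2013,Frankel2015}. The local theory has since been refined. Bento et al. \cite{Bento2024,Bento2026} obtained finite or superlinear convergence for $\theta<\frac12$, Qian et al. \cite{Qian2025} and Liu et al. \cite{Liu2026} treated further non-monotone schemes, and Ibragimov and Jentzen \cite{Ibragimov2026} covered many gradient-based optimizers. These results need bounded iterates or an accumulation point.

In network training this is a serious restriction. For the cross-entropy loss with an unregularized last layer, every run that reaches a small enough objective value is unbounded (Example \ref{exam:2}). Rates for unbounded iterates are known for special models, such as linear classifiers \cite{Soudry2018} and homogeneous or nearly homogeneous networks that already separate the data \cite{Cai2025,Lyu2020}. The general results that we know concern smooth gradient flows. Grandjean \cite{Grandjean2007} carried the characteristic exponents of Kurdyka et al. \cite{Kurdyka2000} over to unbounded trajectories of semialgebraic functions, relating the function value to a power of the norm. Do et al. \cite{Do2026} studied the directions of unbounded trajectories of definable functions. Kranz et al. \cite{Kranz2025} showed that the loss along a divergent flow tends to one of finitely many values, and left the discrete-time case open. To our knowledge, no rate for the function values is available for general nonsmooth descent sequences without an accumulation point.

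We obtain such rates under the following two conditions, in which $j\in\mathbb N_+$, $c_1,c_2>0$, and $R_0\ge0$ are constants, $\tau_k\in(0,1]$ are step sizes, and $X_k\in\dom f$.
\begin{itemize}
\item[]\textbf{B1.} $c_1\tau_k\min\{s(X_k),s(X_{k+j})\}^2\le f(X_k)-f(X_{k+j})$ for all $k\ge k_0$.
\item[]\textbf{B2.} $\|X_{k+j}\|\le\max\{\|X_k\|,R_0\}+c_2\sqrt{\tau_k\,(f(X_k)-f(X_{k+j}))}$ for all $k\ge k_0$.
\end{itemize}
For $\tau_k\equiv1$, B1 is weaker than A1. In that case B2 holds for every bounded sequence, and also for every sequence with the usual decrease $c\|X_{k+j}-X_k\|^2\le f(X_k)-f(X_{k+j})$. Some condition of this kind is necessary, since A1 alone gives no rate (Example \ref{exam:5}).

Our main result is Theorem \ref{thm:1}. It assumes that $f$ is definable in an o-minimal structure, as the standard training models are, and it needs no point $\widehat X$, no neighborhood, and no KL exponent. It shows that $f$ has finitely many one-dimensional models, and that one of them determines the order of $\|X_k\|$ and the sharp rate of $f(X_k)$ along any unbounded sequence. For semialgebraic $f$ and $\tau_k\equiv1$, the conclusion along each unbounded residue class modulo $j$ is
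\begin{equation}\label{eq:intro}
f(X_k)-f^*\asymp k^{-\frac1{2\theta-1}},\qquad \|X_k\|\asymp k^{\frac{\theta-1}{2\theta-1}},
\end{equation}
where $f^*$ is the limit of the values and $\theta$ lies in a finite subset of $(1,\infty)$ that depends only on $f$. Thus the sublinear rate of \cite{Xu2022} continues beyond $\theta=1$, where it is also a lower bound. For bounded sequences we claim no improvement over the local results above.

For general definable functions the rate can be logarithmic. Theorem \ref{thm:2} shows that it is nevertheless polynomial for the penalty models of DNNs, even when they contain exponentials. This gives a polynomial rate for BCD training from every initial point (Corollary \ref{cor:1}).

Sect.~\ref{sec:2} fixes the notation and lists the facts that we cite. Sect.~\ref{sec:3} verifies B1 and B2 for several algorithms. Sect.~\ref{sec:4} contains the theorems, their proofs, and examples of sharpness, and Sect.~\ref{sec:5} concludes.

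\section{Notations and Definitions}
\label{sec:2}
\textbf{Notations.} Tuples of matrices are identified with vectors in $\R^d$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The Fr\'echet and limiting subdifferentials \cite{Rockafellar1998} are $\widehat\partial f$ and $\partial f$, and $s(X)=\infty$ if $\partial f(X)=\emptyset$. For positive quantities, $a\asymp b$ means that $a=\mathcal O(b)$ and $b=\mathcal O(a)$. Constants in asymptotic statements about a sequence may depend on the sequence.

\begin{defn}[Definable function \cite{Dries1998,Dries1996}]
An o-minimal structure is a collection of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose members in $\R$ are finite unions of points and intervals. Its members are called definable. A function is definable if its graph is.
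\end{defn}

The semialgebraic sets form such a structure, and there is one that contains the graph of $\exp$ \cite{Wilkie1996}. Anything described by a first-order formula in definable objects is definable. In particular, $s$ is definable if $f$ is. We use the following facts.
\begin{itemize}
\item[]\textbf{F1} \cite{Dries1998,Dries1996}. After removing finitely many points, a definable function of one variable is $C^2$, and is constant or strictly monotone on each remaining interval. So it has one-sided limits in $[-\infty,\infty]$. In a definable family, the removed sets can be chosen to form a definable family. A definable family of finite sets has bounded cardinality. A positive semialgebraic function is asymptotic to $ct^a$ with $c>0$ and $a\in\mathbb Q$ as $t\downarrow0$, and likewise as $t\to\infty$.
\item[]\textbf{F2} \cite{Dries1998}. From a definable family of nonempty sets, one can select a point as a definable function of the parameters.
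\item[]\textbf{F3.} Let $Z_a\colon I_a\to\R^m$ be a uniformly bounded definable family of maps on intervals. Then $\int_{I_a}\|Z_a'\|_1$ and the number of discontinuities of $Z_a$ are bounded uniformly in $a$, and $\int_{I_a\cap(-\infty,t)}\|Z_a'\|_1$ is definable in $(a,t)$. Indeed, by F1 this integral is a sum of a bounded number of absolute differences of one-sided limits of the coordinates.
\item[]\textbf{F4.} Let $f$ be lower semicontinuous and definable, and let $Z$ be a definable map from an interval to $\dom f$. For all but finitely many $t$, we have $(f\circ Z)'(t)=\langle G,Z'(t)\rangle$ for every $G\in\partial f(Z(t))$. Indeed, by \cite[Corollary 9]{Bolte2007}, $\dom f$ is a finite disjoint union of definable $C^1$ manifolds on each of which $f$ is $C^1$ and every subgradient projects onto the gradient of the restriction. Apart from finitely many $t$, the map $Z$ is locally a $C^1$ curve in one of them.
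\end{itemize}

\begin{defn}[Profile]\label{defn:profile}
A profile is a definable $C^2$ function $\rho\colon(0,t_0]\to(0,\infty)$ with $\rho(t)\to\infty$ as $t\downarrow0$. Put $p=-\rho'$. As $t^{-3/4}$ is integrable at $0$, F1 gives $t^{3/4}p(t)\to\infty$. We always take $t_0$ so small that $t^{3/4}p(t)$ is positive and decreasing on $(0,t_0]$. Define
\[
H(t)=\int_t^{t_0}p(u)^2\dif u,\qquad y_\rho=H^{-1}\colon[0,\infty)\to(0,t_0],\qquad r_\rho=\rho\circ y_\rho .
\]
The index of $\rho$ is $\kappa=\lim_{t\downarrow0}tp(t)/\rho(t)\in[0,\infty]$.
\end{defn}

Since $r_\rho'=1/p(y_\rho)=-(\rho^{-1})'(r_\rho)$, the function $r_\rho$ is a gradient flow of the one-variable function $\rho^{-1}$, and $y_\rho$ is the value along this flow. Three typical cases are as follows.
\[
\begin{array}{c|c|c|c}
\rho(t)&\text{index}&y_\rho(T)&r_\rho(T)\\\hline
\log(1/t)&0&\asymp 1/T&\asymp\log T\\
t^{-\kappa}&\kappa&\asymp T^{-1/(2\kappa+1)}&\asymp T^{\kappa/(2\kappa+1)}\\
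e^{1/t}&\infty&\sim 2/\log T&\asymp\sqrt T/\log T
\end{array}
\]
For every profile and every $\lambda\ge1$,
\begin{equation}\label{eq:doubling}
p(t/\lambda)\ge\lambda^{3/4}p(t),\qquad y_\rho(\lambda T)\ge\lambda^{-2}y_\rho(T),\qquad r_\rho(\lambda T)\le\lambda r_\rho(T).
\end{equation}
The first inequality is the monotonicity of $t^{3/4}p(t)$. It gives $H(t/\lambda^2)\ge\lambda H(t)$ by a change of variables, and this is the second. The third holds because $r_\rho$ is positive and $r_\rho'$ is decreasing.

\section{Typical AM-type algorithms}
\label{sec:3}
We now give algorithms that satisfy B1 and B2. The second one is our main application.

\begin{exam}[Algorithms satisfying A1]\label{exam:1}
Xu et al. \cite{Xu2022} verified A1 for BCD \cite{Zeng2019} and ADMM \cite{Zeng2021} with $j=1$, and for mDLAM \cite{Wang2022} with $j=2$, under the assumptions stated there. Every bounded sequence with A1 satisfies B1 and B2 with $\tau_k\equiv1$. So does every sequence, bounded or not, that obeys the conditions $a\|X_{k+1}-X_k\|^2\le f(X_k)-f(X_{k+1})$ and $s(X_{k+1})\le b\|X_{k+1}-X_k\|$ of \cite{Attouch2013}.
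\end{exam}

\begin{exam}[BCD for feedforward and residual networks]\label{exam:2}
The three-splitting models of Zeng et al. \cite{Zeng2019} have the form
\begin{align}\label{eq:model}
f(X)={}&\mathcal L(V_N)+\sum_{i=1}^N\bigl(\varphi_i(W_i)+\psi_i(V_i)\bigr)\nonumber\\
&+\frac\gamma2\sum_{i=1}^N\|V_i-\epsilon_iV_{i-1}-\sigma_i(U_i)\|^2+\frac\gamma2\sum_{i=1}^N\|U_i-W_iV_{i-1}\|^2 .
\end{align}
Here $X=(W_i,U_i,V_i)_{i=1}^N$, $V_0$ is the data, $\gamma>0$, and $\epsilon_i\in\{0,1\}$ marks a residual connection. We assume that the activations $\sigma_i$ are Lipschitz, and that the loss $\mathcal L$ and the regularizers $\varphi_i,\psi_i$ are nonnegative, proper, and lower semicontinuous. The regularizers may be zero.

Fix $\alpha>0$, a point $X_0\in\dom f$, and an order of the blocks in which $U_i$ comes after $V_i$, and also after $V_{i-1}$ if $\epsilon_i=1$. In sweep $k$, replace each block $b$ in turn by a minimizer of
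\begin{equation}\label{eq:bcd}
Z\mapsto f_b(Z;X)+\frac{\alpha}{2\tau_k}\|Z-(X_k)_b\|^2,\qquad \tau_k=\frac1{1+\|X_k\|^2},
\end{equation}
where $f_b(\cdot\,;X)$ is $f$ as a function of block $b$, with the other blocks taken from the current point $X$. Minimizers exist by coercivity. The proximal weight grows with $\|X_k\|$ to match the curvature of the last sum in \eqref{eq:model}.

We verify B1 and B2 with $j=1$. Put $D=X_{k+1}-X_k$. Summing the decreases over the blocks gives
\begin{equation}\label{eq:bcd-decrease}
\frac\alpha{2\tau_k}\|D\|^2\le f(X_k)-f(X_{k+1})\le f(X_0).
\end{equation}
This proves B2 and shows that $\|D\|$ is bounded. Let $X^b$ be the point just after the update of block $b$. By optimality, $-\alpha D_b/\tau_k$ is a Fr\'echet subgradient of $f_b(\cdot\,;X^b)$ at $(X_{k+1})_b$. Moreover, $f_b(\cdot\,;X_{k+1})$ equals $f_b(\cdot\,;X^b)$ plus a polynomial. For $b=U_i$ this holds because the order of the blocks makes the term containing $\sigma_i$ the same in both functions. The $\sigma_i$ are Lipschitz and the last sum in \eqref{eq:model} has degree at most four. So the gradient of that polynomial at $(X_{k+1})_b$ is $\mathcal O((1+\|X_k\|^2)\|D\|)$.

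Each coupling term in \eqref{eq:model} is a sum of products of locally Lipschitz functions of single blocks. Hence
\[
f(X+E)-f(X)=\sum_b\bigl(f_b(X_b+E_b;X)-f(X)\bigr)+\mathcal O(\|E\|^2)\quad\text{as }E\to\mathbf 0,
\]
so blockwise Fr\'echet subgradients form an element of $\widehat\partial f(X)$. Therefore $s(X_{k+1})=\mathcal O(\|D\|/\tau_k)$, and B1 follows from \eqref{eq:bcd-decrease}.

Unbounded runs cannot be excluded. Let $\mathcal L$ be the cross-entropy loss
\begin{equation}\label{eq:ce}
\mathcal L(V)=\frac1n\sum_{l=1}^n\log\Bigl(1+\sum_{c\ne c(l)}e^{-m_{cl}}\Bigr),\qquad m_{cl}=V_{c(l),l}-V_{c,l},
\end{equation}
with labels $c(l)$ and at least two classes. Let $\sigma_N$ be the identity, $\epsilon_N=0$, and $\varphi_N=\psi_N=0$. Moving $(W_N,U_N,V_N)$ in the direction $(W_N,W_NV_{N-1},W_NV_{N-1})$ changes only the loss. If $f(X)\le\varepsilon$ with $\varepsilon$ small, then the margins $m_{cl}$ of $V_N$ are large and $W_NV_{N-1}$ is close to $V_N$. So $W_NV_{N-1}$ has positive margins, and the derivative of $f$ in this direction is negative. The gradient of $f$ in these three blocks is continuous and is a component of every subgradient. Thus $s$ is bounded away from zero on compact subsets of $\{f\le\varepsilon\}$. By B1, every run that enters $\{f\le\varepsilon\}$ is unbounded.
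\end{exam}

\begin{exam}[One block: gradient descent with backtracking]\label{exam:3}
Let $f$ be $C^1$ and $X_{k+1}=X_k-\tau_k\nabla f(X_k)$, where $\tau_k\in(0,1]$ passes the Armijo test $c_1\tau_k\|\nabla f(X_k)\|^2\le f(X_k)-f(X_{k+1})$. Then B1 and B2 hold with $c_2=c_1^{-1/2}$. The gradient need not be Lipschitz.
\end{exam}

\section{Theoretical analysis}
\label{sec:4}
Let $T_k$ be the sum of the $\tau_i$ with $k_0\le i<k$ and $i\equiv k\pmod j$. For $\tau_k\equiv1$, this is $\lfloor (k-k_0)/j\rfloor$. Under B1, the values $f(X_k)$, $k\ge k_0$, are nonincreasing along each residue class modulo $j$.

\begin{thm}\label{thm:1}
Let $f\colon\R^d\to\R\cup\{\infty\}$ be proper, lower semicontinuous, and definable. There is a finite set $\mathcal P$ of pairs $(v,\rho)$, with $v\in\R$ and $\rho$ a profile, that depends only on $f$ and has the following property. Let $\{X_k\}$ satisfy B1, B2, and $\inf_kf(X_k)>-\infty$. Let $k\to\infty$ along a residue class modulo $j$, and let $f^*$ be the limit of $f(X_k)$ along it. Then:
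\begin{itemize}
\item[(i)] If $X_k$ is bounded along the class, then $T_k\,(f(X_k)-f^*)\to0$;
\item[(ii)] Otherwise $\|X_k\|\to\infty$, $T_k\to\infty$, and there is $(f^*,\rho)\in\mathcal P$ such that
\[
\|X_k\|\asymp\rho(f(X_k)-f^*)\asymp r_\rho(T_k),\qquad 0<\limsup_{k}\frac{f(X_k)-f^*}{y_\rho(T_k)}<\infty;
\]
\item[(iii)] If the profile in (ii) has index $\kappa>0$, then $f(X_k)-f^*\asymp y_\rho(T_k)$. If $\kappa=\infty$, then the ratio of the two sides tends to $1$.
\end{itemize}
\end{thm}

We need five lemmas. The first two use the method of curves of almost minimal slope, due to Kurdyka \cite{Kurdyka1998}; see also \cite{Lewis2023}. A bound on such curves that is linear in the radius appears in D'Acunto and Kurdyka \cite{DAcunto2006}. Lemma \ref{lem:3} is related to the length formula of Josz \cite{Josz2023}. Profiles play the role of the characteristic exponents and functions of \cite{Grandjean2007,Kurdyka2000,Kurdyka2006}, but we construct them in a way that needs neither smoothness nor a continuous trajectory. For convex functions, comparison with a one-dimensional method was used by Bolte et al. \cite{Bolte2017}.

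\begin{lem}\label{lem:1}
There are constants $K,N_0$ and a definable family of continuous nondecreasing functions $\Phi_R\colon\R\to[0,K]$, $R\ge1$, with the following property. For each $R$ there is a set $E_R$ of at most $N_0$ points such that $\Phi_R$ is $C^1$ with monotone derivative on each component of $\R\setminus E_R$, and
\begin{equation}\label{eq:KL}
R\,\Phi_R'(f(X))\,s(X)\ge1\quad\text{whenever }\|X\|\le R,\ s(X)<\infty,\ f(X)\notin E_R .
\end{equation}
\end{lem}
\begin{proof}
Let $S(R,t)=\{X\mid\|X\|\le R,\ f(X)=t\}$ and $m(R,t)=\inf_{S(R,t)}s\in[0,\infty]$.

First, $m(R,\cdot)$ has finitely many zeros. Otherwise it vanishes on an interval $I$ of positive length. By F2, choose $Z_\varepsilon(t)\in S(R,t)$ with $s(Z_\varepsilon(t))\le\varepsilon$, definably in $\varepsilon>0$ and $t\in I$. By F4, $\|Z_\varepsilon'\|\ge1/\varepsilon$ outside a finite set. This contradicts F3 as $\varepsilon\downarrow0$.

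Now choose, definably in $(R,t)$, a point $Z_R(t)\in S(R,t)$ with $s(Z_R(t))\le2m(R,t)$ if $0<m(R,t)<\infty$, and put $Z_R(t)=\mathbf 0$ otherwise. Set
\[
\Phi_R(t)=\frac2R\int_{-\infty}^t\|Z_R'(u)\|_1\dif u .
\]
By F3 applied to $Z_R/R$, this family is definable and uniformly bounded. For all but finitely many $t$ with $m(R,t)<\infty$, F4 gives
\[
1\le s(Z_R(t))\|Z_R'(t)\|\le m(R,t)\,R\,\Phi_R'(t).
\]
Let $E_R$ consist of the $t$ with $m(R,t)<\infty$ at which $1\le m(R,t)R\Phi_R'(t)$ fails, and of the points removed by F1 for $\Phi_R$ and $\Phi_R'$. This is a definable family of finite sets, so its cardinality is bounded.
\end{proof}

\begin{lem}\label{lem:2}
Let $\rho$ be a profile, $f^*\in\R$, $M>0$, and $c=1/(2M\sqrt d)$. For all small $t>0$, we have $s(X)\ge c/p(t)$ whenever $f(X)=f^*+t$ and $\|X\|\le M\rho(t)$.
\end{lem}
\begin{proof}
Otherwise the definable set of $t$ for which a counterexample exists contains an interval $(0,t_1)$. Choose counterexamples $Z(t)$ definably. Each ratio $Z_i'/\rho'$ has a limit at $0$ by F1. By l'H\^opital's rule it equals $\lim Z_i/\rho\in[-M,M]$. So $\|Z'\|\le2M\sqrt d\,p$ near $0$, and F4 gives $1\le s(Z(t))\|Z'(t)\|<1$, a contradiction.
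\end{proof}

From now on, let $Y_0,Y_1,\dots$ be the iterates $X_k$, $k\ge k_0$, of one residue class, and index $\tau$ and $T$ accordingly, so that $T_n=\sum_{i<n}\tau_i$. Put
\[
\Delta_n=f(Y_n)-f^*,\qquad\delta_n=\Delta_n-\Delta_{n+1},\qquad e_n=\sqrt{\tau_n\delta_n}\le\sqrt{\delta_n}\le\sqrt{\Delta_0}.
\]
Then $\Delta_n\downarrow0$, and B1 and B2 give
\begin{gather}
c_1\tau_n\min\{s(Y_n),s(Y_{n+1})\}^2\le\delta_n,\label{eq:B1}\\
\|Y_b\|\le\max\{\|Y_a\|,R_0\}+c_2\sum_{n=a}^{b-1}e_n\qquad(a<b).\label{eq:B2}
\end{gather}
If $\{Y_n\}$ is unbounded, then \eqref{eq:B2} forces $\Delta_n>0$ for all $n$. The next lemma says that doubling the norm uses up a fixed amount of $\Phi_R$.

\begin{lem}\label{lem:3}
Let $\eta=\sqrt{c_1}/(8c_2)$. There is $R_1\ge1$ such that, if $R\ge R_1$, $\|Y_a\|\le R/2$, and $b$ is the first index after $a$ with $\|Y_b\|>R$, then
\[
\|Y_b\|\le2R\qquad\text{and}\qquad\Phi_R(f(Y_a))-\Phi_R(f(Y_b))\ge\eta .
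\]
\end{lem}
\begin{proof}
Take $R_1\ge\max\{1,2R_0,c_2\sqrt{\Delta_0}\}$. Then $\|Y_b\|\le R+c_2e_{b-1}\le2R$.

Write $\phi=\Phi_R(f(Y_a))-\Phi_R(f(Y_b))\le K$ and $w=1+R\Phi_R'$. Consider the steps $a\le n\le b-2$ with $\delta_n>0$. Their intervals $I_n=[f(Y_{n+1}),f(Y_n)]$ have disjoint interiors, so
\[
\sum_n\int_{I_n}w\le\Delta_0+R\phi .
\]
At most $2N_0$ of these intervals meet $E_R$. Those steps and the step $n=b-1$ contribute at most $(2N_0+1)\sqrt{\Delta_0}$ to $\sum e_n$.

On each remaining $I_n$, let $w_n^-$ and $w_n^+$ be the minimum and maximum of $w$. By \eqref{eq:KL}, both $s(Y_n)$ and $s(Y_{n+1})$ are at least $1/w_n^+$. So \eqref{eq:B1} gives $e_n\le\delta_nw_n^+/\sqrt{c_1}$. If $w_n^+\le2w_n^-$, it follows that $e_n\le2c_1^{-1/2}\int_{I_n}w$.

Finally, consider the intervals with $w_n^+>2w_n^-$ in one component of $\R\setminus E_R$. There $w$ is monotone and at least $1$. Number these intervals $i=0,1,\dots$ in the direction in which $w$ increases. The $i$th has $w_n^-\ge2^i$, so $2^i\delta_n\le\Delta_0+RK$. Since $e_n\le\sqrt{\delta_n}$ and $\sum_i2^{-i/2}<4$, they contribute at most $4\sqrt{\Delta_0+RK}$.

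Now \eqref{eq:B2} yields
\[
\frac R{2c_2}\le(2N_0+1)\sqrt{\Delta_0}+4(N_0+1)\sqrt{\Delta_0+RK}+\frac{2\Delta_0}{\sqrt{c_1}}+\frac{2R\phi}{\sqrt{c_1}} .
\]
If $R_1$ is large enough, the first three terms on the right sum to at most $R/(4c_2)$. Hence $\phi\ge\eta$.
\end{proof}

\begin{lem}\label{lem:4}
There is a finite set $\mathcal P$ of pairs $(v,\rho)$, depending only on $f$, such that every unbounded $\{Y_n\}$ satisfies $\|Y_n\|\asymp\rho(\Delta_n)$ for some $(f^*,\rho)\in\mathcal P$.
\end{lem}
\begin{proof}
\emph{Step 1: construction of $\mathcal P$.} For $\lambda\in(0,K]$, define the extended real numbers
\[
q_\lambda(R)=\inf\{t\mid\Phi_R(t)\ge\lambda\},\qquad v(\lambda)=\lim_{R\to\infty}q_\lambda(R).
\]
Let $\Lambda$ be the set of $\lambda$ such that $v(\lambda)$ is finite and $q_\lambda(R)>v(\lambda)$ for all large $R$. For $\lambda\in\Lambda$, F1 shows that $q_\lambda-v(\lambda)$ is eventually continuous and strictly decreasing to $0$. Its inverse near $0$ is a profile $\rho_\lambda$, and
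\[
\rho_\lambda(t)=\sup\{R\ge1\mid q_\lambda(R)\ge v(\lambda)+t\}\quad\text{for all small }t>0 .
\]
Call $\lambda,\mu\in\Lambda$ equivalent if $v(\lambda)=v(\mu)$ and $\rho_\lambda\asymp\rho_\mu$ at $0$. By the last formula, this relation is definable. Its classes are intervals, because $q_\lambda$ is nondecreasing in $\lambda$. The left endpoints of the classes with more than one point form a countable definable set, which must be finite. So there are finitely many such classes. Let $\mathcal P$ contain one pair $(v(\lambda),\rho_\lambda)$ from each of them.

\emph{Step 2: each doubling of the norm crosses two of the $\rho_\lambda$.} Let $\Gamma$ be the finite set of integer multiples of $\eta/2$ in $(0,K]$, and let $\Gamma_0=\{\lambda\in\Gamma\cap\Lambda\mid v(\lambda)=f^*\}$. If $\lambda\in\Gamma\setminus\Gamma_0$, then either $v(\lambda)\ne f^*$, or $q_\lambda(R)\le f^*$ for all large $R$. So we can choose $\varepsilon>0$ and enlarge $R_1$ such that, for $R\ge R_1$,
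\[
q_\lambda(R)\notin(f^*,f^*+\varepsilon]\quad(\lambda\in\Gamma\setminus\Gamma_0),\qquad \rho_\lambda(q_\lambda(R)-f^*)=R\quad(\lambda\in\Gamma_0).
\]
For each index $a$, put $L_a=\max\{2\|Y_a\|,R_1\}$, and let $b(a)$ be the first index after $a$ with $\|Y_{b(a)}\|>L_a$. By Lemma \ref{lem:3} with $R=L_a$, at least two $\lambda\in\Gamma$ satisfy $\Phi_R(f(Y_{b(a)}))<\lambda\le\Phi_R(f(Y_a))$. For these, $0<\Delta_{b(a)}<q_\lambda(L_a)-f^*\le\Delta_a$. If $a$ is large, they therefore lie in $\Gamma_0$ and satisfy
\begin{equation}\label{eq:cross}
\rho_\lambda(\Delta_a)\le L_a<\rho_\lambda(\Delta_{b(a)}).
\end{equation}
Let $\Gamma_1$ be the set of $\lambda\in\Gamma_0$ that satisfy \eqref{eq:cross} for infinitely many $a$. Then for every large $a$, at least two elements of $\Gamma_1$ satisfy \eqref{eq:cross}.

\emph{Step 3: the sequence follows the smallest of them.} By F1, the ratio of any two profiles has a limit. So we can choose $\rho\in\{\rho_\lambda\mid\lambda\in\Gamma_1\}$ and $A\ge1$ such that each $\lambda\in\Gamma_1$ satisfies
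\begin{equation}\label{eq:alternative}
\text{either}\quad\rho/A\le\rho_\lambda\le A\rho\ \text{ near }0,\qquad\text{or}\quad\rho_\lambda/\rho\to\infty .
\end{equation}
Put $z_n=\|Y_n\|/\rho(\Delta_n)$ for large $n$. By \eqref{eq:cross}, $L_a\ge\rho(\Delta_a)/A\to\infty$. Hence $L_a=2\|Y_a\|$ and $z_a\ge1/(2A)$ for all large $a$.

Since $\rho$ itself satisfies \eqref{eq:cross} infinitely often and $\|Y_{b(a)}\|\le2L_a$, we have $z_n<2$ infinitely often. Suppose that also $z_n>4A$ for infinitely many $n$. For such a large $n$, let $a<n$ be the last index with $z_a\le2A$. Then $a\to\infty$ with $n$. We have
\[
L_a\le4A\rho(\Delta_a)\le4A\rho(\Delta_n)<\|Y_n\|,
\]
so $b=b(a)\le n$, and thus $z_b>2A$. It follows that $A\rho(\Delta_b)<\|Y_b\|/2\le L_a$. By \eqref{eq:cross}, some $\lambda\in\Gamma_1$ satisfies both
\[
\rho_\lambda(\Delta_a)\le4A\rho(\Delta_a)\qquad\text{and}\qquad\rho_\lambda(\Delta_b)>A\rho(\Delta_b).
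\]
For large $a$ this contradicts \eqref{eq:alternative}. So $z_n\le4A$ eventually, and $\|Y_n\|\asymp\rho(\Delta_n)$.

Finally, every $\lambda\in\Gamma_1$ has $\rho_\lambda(\Delta_a)\le L_a\le8A\rho(\Delta_a)$ for infinitely many $a$, so $\rho_\lambda\asymp\rho$ by \eqref{eq:alternative}. Thus $\Gamma_1$ lies in a single class. This class has at least two points, so it is represented in $\mathcal P$.
\end{proof}

\begin{lem}\label{lem:5}
Let $g$ be positive, nondecreasing, and $1$-Lipschitz on $(0,\Delta_a]$. Suppose that $\Delta_n>0$ and $s(Y_n)^2\ge g(\Delta_n)$ for all $n\ge a$. Then, with $c_3=c_1/(1+c_1)$,
\[
\int_{\Delta_n}^{\Delta_a}\frac{\dif t}{g(t)}\ge c_3(T_n-T_a)\qquad(n\ge a).
\]
\end{lem}
\begin{proof}
Let $i\ge a$. By \eqref{eq:B1}, $0<g(\Delta_{i+1})\le\delta_i/(c_1\tau_i)$. On $[\Delta_{i+1},\Delta_i]$ we thus have $g\le g(\Delta_{i+1})+\delta_i\le\delta_i/(c_3\tau_i)$. So the integral over this interval is at least $c_3\tau_i$. Summing over $i$ gives the claim.
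\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Take $\mathcal P$ from Lemma \ref{lem:4}.

(i) We may assume that all $\Delta_n>0$ and $T_n\to\infty$, as the claim is trivial otherwise. Fix $R\ge\max\{1,\sup_n\|Y_n\|\}$. Since $\Phi_R'$ is definable and integrable, $t\Phi_R'(f^*+t)\to0$ as $t\downarrow0$. By \eqref{eq:KL}, for every $M>0$ we have $s(Y_n)\ge M\Delta_n$ eventually. Lemma \ref{lem:5} with $g(t)=M^2t^2$ and large $a$ gives $\limsup T_n\Delta_n\le1/(c_3M^2)$. Now let $M\to\infty$.

(ii) By \eqref{eq:B2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sqrt}
\|Y_n\|\le\max\{\|Y_0\|,R_0\}+c_2\sqrt{T_n\Delta_0},
\end{equation}
so $T_n\to\infty$. Lemma \ref{lem:4} gives $(f^*,\rho)\in\mathcal P$ and $M\ge1$ with
\begin{equation}\label{eq:horn}
\rho(\Delta_n)/M\le\|Y_n\|\le M\rho(\Delta_n)\quad\text{for all large }n.
\end{equation}
In particular, $\|Y_n\|\to\infty$. Write $y=y_\rho$ and $r=r_\rho$.

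By Lemma \ref{lem:2}, $s(Y_n)^2\ge g(\Delta_n)$ eventually, where $g=c^2/p^2$. This function is increasing, and $g(t)=o(t)$. By F1, $g'(t)$ has a limit at $0$, which must then be $0$. So Lemma \ref{lem:5} applies for large $a$. It gives $H(\Delta_n)\ge c_4T_n$ for some $c_4\in(0,1]$ and all large $n$. By \eqref{eq:doubling},
\begin{equation}\label{eq:upper}
\Delta_n\le y(c_4T_n)\le c_4^{-2}y(T_n),\qquad\rho(\Delta_n)\ge r(c_4T_n)\ge c_4r(T_n).
\end{equation}

Next we bound $\rho(\Delta_n)$ from above. For large $n$, define $t>\Delta_n$ by $\rho(\Delta_n)=4M^2\rho(t)$, and let $a\le n$ be the first index with $\Delta_a\le t$. As $n\to\infty$, we have $t\to0$ and $a\to\infty$. By \eqref{eq:horn}, $\|Y_{a-1}\|\le M\rho(t)$ and $\|Y_n\|\ge4M\rho(t)$. So \eqref{eq:B2} and the Cauchy--Schwarz inequality give
\[
3M\rho(t)\le R_0+c_2\sqrt{\Delta_0}+c_2\sqrt{T_n(t-\Delta_n)} .
\]
Hence $\rho(t)^2\le c_2^2T_n(t-\Delta_n)$ for large $n$. Since $p$ is decreasing, $(t-\Delta_n)p(t)\le\rho(\Delta_n)=4M^2\rho(t)$ and $H(t)\le p(t)\rho(t)$. Together these give $H(t)\le4M^2c_2^2T_n$. Therefore
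\[
\rho(\Delta_n)=4M^2\rho(t)\le4M^2r(4M^2c_2^2T_n)=\mathcal O(r(T_n)).
\]
With \eqref{eq:horn} and \eqref{eq:upper}, this proves
\begin{equation}\label{eq:two-sided}
\|Y_n\|\asymp\rho(\Delta_n)\asymp r(T_n)=\rho(y(T_n)).
\end{equation}

It remains to show that the upper limit in (ii) is positive. Let $\varepsilon\in(0,1)$, and suppose that $\Delta_i\le\varepsilon y(T_i)$ for all $i\ge a$. By \eqref{eq:doubling}, $1/r'(T_i)=p(y(T_i))\le\varepsilon^{3/4}p(\Delta_i)$. Since $p$ and $r'$ are decreasing and $\tau_i\le1$,
\[
\sum_{i=a}^{n-1}\frac{\delta_i}{r'(T_i)}\le\varepsilon^{3/4}\rho(\Delta_n),\qquad
\sum_{i=a}^{n-1}\tau_ir'(T_i)\le\sum_{i=a}^{n-1}\tau_ir'(T_{i+1})+r'(0)\le r(T_n)+r'(0).
\]
By the Cauchy--Schwarz inequality, $(\sum_{i=a}^{n-1}e_i)^2$ is at most the product of these two bounds. So \eqref{eq:B2} and \eqref{eq:two-sided} give $\limsup\|Y_n\|/r(T_n)\le C\varepsilon^{3/8}$, with $C$ independent of $\varepsilon$ and $a$. For small $\varepsilon$ this contradicts \eqref{eq:two-sided}.

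(iii) By \eqref{eq:two-sided}, there is $C\ge1$ with $C^{-1}\le\rho(\Delta_n)/\rho(y(T_n))\le C$ for large $n$. If $0<\kappa'<\kappa$, then $t^{\kappa'}\rho(t)$ is decreasing near $0$. Hence $C^{-1/\kappa'}\le\Delta_n/y(T_n)\le C^{1/\kappa'}$ for large $n$. If $\kappa=\infty$, then $\kappa'$ can be taken arbitrarily large.
\end{proof}

If the whole sequence $\{f(X_k)\}$ converges, as assumed in \cite{Xu2022}, then the $j$ classes share the same $f^*$, and the largest of their bounds holds for all $k$. The next three examples, all with $j=1$ and $\tau_k\equiv1$, show that Theorem \ref{thm:1} is sharp.

\begin{exam}[Every profile occurs]\label{exam:4}
Given a profile $\rho$, let $f=\rho^{-1}$ on $[\rho(t_0),\infty)$ and $f=\infty$ elsewhere. This function is convex. So the proximal iterates $x_{k+1}=x_k-f'(x_{k+1})$ satisfy $f(x_k)-f(x_{k+1})\ge(x_{k+1}-x_k)^2=f'(x_{k+1})^2$. They tend to infinity, and $x_k=\rho(f(x_k))$.
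\end{exam}

\begin{exam}[No rate under weaker conditions]\label{exam:5}
Let $f(u,w)=u/\sqrt{1+u^2+w^2}$, for which $\|\nabla f(X)\|\le(1+\|X\|^2)^{-1/2}$. Given any positive sequence $\varepsilon_k\to0$ and numbers $a,b\in(0,1)$, put
\[
\Delta_k=k^{-b}+\sup_{i\ge1}\varepsilon_i\min\{1,i/k\},\qquad
X_k=\Biggl(\Delta_k\sqrt{\frac{1+k^{2a}}{1-\Delta_k^2}},\ k^a\Biggr)
\]
for large $k$. Then $f(X_k)=\Delta_k\downarrow0$, $\Delta_k\ge\varepsilon_k$, and $b(k+1)^{-1-b}\le\Delta_k-\Delta_{k+1}=\mathcal O(1/k)$. Moreover, $\|X_k\|\asymp k^a$, $s(X_k)\le k^{-a}$, and $\|X_{k+1}-X_k\|=\mathcal O(k^{a-1})$. Fix $\omega>0$.

For $\frac12<a<1-\frac1{2+\omega}$ and small $b$, both A1 and $\|X_{k+1}-X_k\|^{2+\omega}=\mathcal O(\Delta_k-\Delta_{k+1})$ hold. For $\frac1{2+\omega}<a<\frac12$ and small $b$, B2 holds, and A1 holds with $c_1\|X_{k+1}\|^{-\omega}$ in place of $c_1$. In both cases the values converge arbitrarily slowly. So the square root in B2 cannot be replaced by a smaller power, and $\tau_k$ cannot be omitted from B2 while it is kept in B1.
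\end{exam}

\begin{exam}[Part (iii) fails for $\kappa=0$]\label{exam:6}
Let $f(u,w)=\exp(-\sqrt{u^2+4w^2})$. On the circle of radius $a>0$, it takes every value in $[e^{-2a},e^{-a}]$ and satisfies $s\le2f$. Start from $(n_0,a_0)=(2,\log2)$. If $a_k=\log n_k$, put $(n_{k+1},a_{k+1})=(n_k^2,a_k)$. Otherwise put
\[
n_{k+1}=n_k+1,\qquad a_{k+1}=\min\{\log n_{k+1},\ a_k+2\log(n_{k+1}/n_k)\}.
\]
Then $\frac12\log n_k\le a_k\le\log n_k$, so there are $X_k$ with $\|X_k\|=a_k$ and $f(X_k)=1/n_k$. We have $f(X_k)-f(X_{k+1})\ge n_{k+1}^{-2}$ and $a_{k+1}-a_k\le4/n_{k+1}$, so A1 and B2 hold. The profile satisfies $\rho(t)\asymp\log(1/t)$. Hence $p(t)\asymp1/t$ by F1 and l'H\^opital's rule, and $y_\rho(T)\asymp1/T$. But the first rule is used infinitely often, and each time $f(X_{k+1})\le k^{-2}$.
\end{exam}

By Example \ref{exam:4}, the rate may be only $1/\log k$ once $\exp$ is definable. We now rule this out under a structural condition, which the penalty models satisfy.
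\begin{itemize}
\item[]\textbf{B3.} $f=F\circ P+h$, where $F\colon\R^m\to\R$ is definable and $C^2$, $h$ is proper, lower semicontinuous, and semialgebraic, and $P\colon\R^d\to\R^m$ is semialgebraic, $C^1$, and bounded on each sublevel set of $f$.
\end{itemize}

\begin{thm}\label{thm:2}
In the setting of Theorem \ref{thm:1}, the following hold along each residue class:
\begin{itemize}
\item[(i)] If $f$ satisfies B3, then there is $\beta\in(0,1]$, depending only on $f$, such that $f(X_k)-f^*=\mathcal O(T_k^{-\beta})$, whether or not the iterates are bounded;
\item[(ii)] If $f$ is semialgebraic and the iterates are unbounded, then
\[
f(X_k)-f^*\asymp T_k^{-\frac1{2\kappa+1}},\qquad\|X_k\|\asymp T_k^{\frac\kappa{2\kappa+1}},
\]
where $\kappa$ lies in a finite set of positive rational numbers that depends only on $f$.
\end{itemize}
\end{thm}

Part (ii) with $\theta=\kappa+1$ is \eqref{eq:intro}. Part (i) rests on the next lemma. It is a variant of the Bochnak--\L ojasiewicz inequality at infinity, which is known for semialgebraic functions (see \cite{Grandjean2007}) and fails for general definable ones.

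\begin{lem}\label{lem:6}
Let $f$ satisfy B3, and let $f^*\in\R$. There is $L>0$ such that, for all small $t>0$, we have $\|X\|s(X)>t$ whenever $f(X)=f^*+t$ and $\|X\|\ge t^{-L}$.
\end{lem}
\begin{proof}
The idea is to treat $\nabla F$ as a free variable, which leaves a semialgebraic problem. For $\nu\in\R^m$, put
\[
s_\nu(X)=\dist\bigl(\mathbf 0,\ P'(X)^{\mathrm T}\nu+\partial h(X)\bigr).
\]
Since $F\circ P$ is $C^1$, we have $\partial f=\nabla(F\circ P)+\partial h$ \cite[Exercise 8.8]{Rockafellar1998}. So $s(X)=s_\nu(X)$ for $\nu=\nabla F(P(X))$. Let $M$ bound $\|P\|$, $|h|$, and $\|\nabla F\circ P\|$ on $\{f^*\le f\le f^*+1\}$. The sets
\[
\mathcal A_R=\bigl\{(P(X),h(X),\nu,\mu)\bigm|\|X\|=R,\ \max\{\|P(X)\|,|h(X)|,\|\nu\|\}\le M,\ Rs_\nu(X)\le\mu\le1\bigr\}
\]
form a semialgebraic family in a fixed compact set $Q$. If they are empty for all large $R$, the lemma holds with $L=1$. So assume that they are nonempty for all large $R$.

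By F1, the $1$-Lipschitz functions $\dist(\cdot,\mathcal A_R)$ converge pointwise as $R\to\infty$, hence uniformly on $Q$. So the semialgebraic function $\omega(R)=\sup_{R'\ge R}d_H(\mathcal A_R,\mathcal A_{R'})$, where $d_H$ is the Hausdorff distance, tends to $0$. By F1, $\omega(R)<R^{-\varepsilon}$ for some $\varepsilon>0$ and all large $R$. Take $L=2/\varepsilon$.

Suppose that the lemma fails for this $L$. By o-minimality, F2, and F1, there is a continuous map $Z$ on some interval $(0,t_1]$ with
\[
f(Z(t))=f^*+t,\qquad\|Z(t)\|\ge t^{-L},\qquad\|Z(t)\|s(Z(t))\le t .
\]
We take $t_1$ small. For every $R\ge\|Z(t)\|$, the point $(P(Z(t)),h(Z(t)),\nabla F(P(Z(t))),t)$ of $\mathcal A_{\|Z(t)\|}$ is within $t^2$ of a point of $\mathcal A_R$. Both $F$ and $\nabla F$ are Lipschitz on the ball of radius $M$. So for $t\le t_1$ and $R\ge\|Z(t)\|$ there is a pair $(X,\nu)$ with
\begin{equation}\label{eq:shadow}
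\begin{gathered}
\|X\|=R,\qquad\|P(X)\|\le M,\qquad|f(X)-f^*-t|\le t/4,\\
\|\nu-\nabla F(P(X))\|\le t,\qquad Rs_\nu(X)\le2t .
\end{gathered}
\end{equation}
By F2, choose a solution $(Z_R(t),\nu_R(t))$ of \eqref{eq:shadow}, definably in $(R,t)$, whenever one exists. By F3, there are $K'$ and $N'$ independent of $R$ with the following property. On any subinterval of $(0,t_1]$ on which $Z_R$ is defined, $f\circ Z_R$ has at most $N'$ discontinuities, and the integral of
\[
\ell_R=\|Z_R'\|/R+\|(P\circ Z_R)'\|
\]
is at most $K'$. For all but finitely many $t$ and every $\xi\in\partial h(Z_R(t))$, F4 gives
\[
(f\circ Z_R)'=\langle P'(Z_R)^{\mathrm T}\nu_R+\xi,\ Z_R'\rangle+\langle\nabla F(P(Z_R))-\nu_R,\ (P\circ Z_R)'\rangle .
\]
Taking the infimum over $\xi$ and using \eqref{eq:shadow}, we get $|(f\circ Z_R)'(t)|\le2t\,\ell_R(t)$.

Fix $J\in\mathbb N_+$, and take $R$ larger than the maximum of $\|Z\|$ on $[2^{-J}t_1,t_1]$. This interval is the union of $J$ intervals $[u,2u]$, and $f\circ Z_R$ is continuous on at least $J-2N'$ of them. On each of those, it increases by at least $u/4$ by \eqref{eq:shadow}. So $u/4\le4u\int_u^{2u}\ell_R$. Summing gives $J-2N'\le16K'$, which is false for large $J$.
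\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(i) We first show that the profile $\rho$ of an unbounded $\{Y_n\}$ has finite index. Suppose that $\kappa=\infty$. Then $t^L\rho(t)\to\infty$ for every $L$, and so
\begin{equation}\label{eq:superpoly}
\Delta_n^L\|Y_n\|\to\infty\quad\text{for every }L.
\end{equation}
By Lemma \ref{lem:6}, $s(Y_n)\ge\Delta_n/\|Y_n\|$ for large $n$. Also $\|Y_n\|\ge R_0$ and $\|Y_{n+1}\|\le2\|Y_n\|$ for large $n$. Hence the minimum in \eqref{eq:B1} is at least $\Delta_{n+1}/(2\|Y_n\|)$, and $e_n\le2\|Y_n\|\delta_n/(\sqrt{c_1}\Delta_{n+1})$. With $C=\max\{1,2c_2/\sqrt{c_1}\}$, \eqref{eq:B2} and Bernoulli's inequality give
\[
\frac{\|Y_{n+1}\|}{\|Y_n\|}\le1+C\frac{\delta_n}{\Delta_{n+1}}\le\Bigl(\frac{\Delta_n}{\Delta_{n+1}}\Bigr)^C .
\]
So $\Delta_n^C\|Y_n\|$ is eventually nonincreasing, contrary to \eqref{eq:superpoly}.

Now fix $\kappa'>0$ larger than all finite indices in $\mathcal P$. For a profile of index below $\kappa'$, the function $t^{\kappa'}\rho(t)$ is increasing near $0$. Hence $\rho(t)=\mathcal O(t^{-\kappa'})$, $p(t)=\mathcal O(t^{-\kappa'-1})$, and $H(t)=\mathcal O(t^{-2\kappa'-1})$. So $y_\rho(T)=\mathcal O(T^{-\beta})$ with $\beta=1/(2\kappa'+1)$. The claim follows from parts (i) and (ii) of Theorem \ref{thm:1}.

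(ii) Apply Theorem \ref{thm:1} in the semialgebraic structure. By F1 and l'H\^opital's rule, each profile has $\rho(t)\sim ct^{-\kappa}$ and $p(t)\sim c\kappa t^{-\kappa-1}$, with $\kappa$ positive and rational. Thus $y_\rho(T)\asymp T^{-1/(2\kappa+1)}$ and $r_\rho(T)\asymp T^{\kappa/(2\kappa+1)}$.
\end{proof}

\begin{cor}\label{cor:1}
In Example \ref{exam:2}, let the regularizers be semialgebraic, possibly zero. Let the loss be semialgebraic (for example, squared or hinge) or the cross-entropy loss. Let each activation be semialgebraic (for example, linear, ReLU, or leaky ReLU), sigmoid, hyperbolic tangent, or softplus. Then there is $\beta'>0$, depending only on $f$, such that every run of \eqref{eq:bcd} satisfies
\[
f(X_k)-f^*=\mathcal O(k^{-\beta'}),\qquad\text{where }f^*=\lim_kf(X_k).
\]
If $f$ is semialgebraic, every unbounded run satisfies $f(X_k)-f^*\asymp k^{-1/(4\kappa+1)}$ and $\|X_k\|\asymp k^{\kappa/(4\kappa+1)}$, with $\kappa$ as in Theorem \ref{thm:2}(ii).
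\end{cor}
\begin{proof}
We verify B3 in a structure in which $\exp$ is definable. Put all semialgebraic terms of \eqref{eq:model} into $h$. Every term is nonnegative, so every term is bounded on each sublevel set of $f$.

For the loss \eqref{eq:ce}, put $z_{cl}=\sqrt{1+m_{cl}^2}-m_{cl}>0$. On a sublevel set the margins are bounded below, so the $z_{cl}$ are bounded. We have $e^{-m_{cl}}=E(z_{cl})$, where $E(z)=\exp(\frac z2-\frac1{2z})$ for $z>0$ and $E(z)=0$ for $z\le0$. The function $E$ is smooth, nonnegative, and definable. So the loss is a smooth definable function of the $z_{cl}$.

For the sigmoid and the hyperbolic tangent, put $\sigma_i^0=0$. For softplus, let $\sigma_i^0$ be a $C^2$ semialgebraic function that equals ReLU outside $[-1,1]$. In each case, $\sigma_i-\sigma_i^0$ tends exponentially fast to constants at $\pm\infty$, and its first two derivatives tend exponentially fast to $0$. Hence $\sigma_i-\sigma_i^0=S_i\circ\zeta$, where $\zeta(u)=u/\sqrt{1+u^2}$ and $S_i$ is a definable $C^2$ function on $\R$ that is constant on $(-\infty,-1]$ and on $[1,\infty)$. The penalty containing $\sigma_i$ is therefore a definable $C^2$ function of $\zeta(U_i)$ and $V_i-\epsilon_iV_{i-1}-\sigma_i^0(U_i)$. Both are bounded on sublevel sets, because $\zeta$ and $S_i$ are bounded. Taking these quantities and the $z_{cl}$ as the coordinates of $P$ gives B3.

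By \eqref{eq:sqrt}, which holds for bounded runs as well, $\tau_k\ge c/(1+T_k)$ for some $c>0$. So $(1+T_k)^2$ grows by at least $2c$ per step, and Theorem \ref{thm:2}(i) gives the claim with $\beta'=\beta/2$. In the unbounded semialgebraic case, $\tau_k\asymp T_k^{-2\kappa/(2\kappa+1)}$. So the increments of $T_k^{(4\kappa+1)/(2\kappa+1)}$ are $\asymp1$, and $T_k\asymp k^{(2\kappa+1)/(4\kappa+1)}$. Theorem \ref{thm:2}(ii) completes the proof.
\end{proof}

\section{Conclusions}
\label{sec:5}
For definable objective functions, the $j$-step framework does not need the iterates to stay near a point. Each unbounded sequence follows one of finitely many profiles, which determines the growth of the iterates and the sharp rate of the function values. For the standard penalty models of DNNs, BCD with a norm-dependent proximal weight has a polynomial rate from every initial point. As in \cite{Xu2022}, the rates measure the distance to the limit value, which need not be the infimum of $f$. We have not computed the exponents for particular architectures, and unbounded BCD runs with a constant proximal weight are not covered.

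\end{document}
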